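# The Value of Ontological Knowledge in One-Round Crowdsourcing with Bayesian Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many workers are needed to label an object when the ballots must be designed from an ontology alone. Workers are honest and Bayesian, their signals are i.i.d. given the true label, and each returns $b$ bits about her belief in a single round. An ontology gives a lower bound on how distinguishable each pair of labels is. For every ontology and every $b$, the number of workers is the value of an explicit linear program over shortlists of labels, provided the aggregator also knows only the ontology. A weighted vote attains this value, and no ballot format beats it. If distinguishability is measured by Hellinger distance, revealing the signal distributions to the aggregator does not help. If it is measured by two-choice accuracy, it helps polynomially, and we find the rate for ontologies made of groups of comparable size. For a single group of $d\ge b$ labels and sufficiently weak workers, the dependence on $d/b$ falls from the power $2$ to the power $5/3$.

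## 1 Introduction

Labeling tasks posted on crowdsourcing platforms can have hundreds or thousands of possible answers, as when a photograph must be assigned to a species of bird. A worker can be asked about only a few of them, so the requester has to decide what to ask. She rarely has a statistical model of the crowd when she makes this decision. She often does have an *ontology*, which tells her which alternatives may be confused.

There is a large literature on the form the question should take. [KOS13] reduce multi-class labeling to binary tasks, [VVV14] choose binary tasks using codes, and [SZP15] let the worker approve several alternatives. Strimel and Stelmakh [SS17] add an ontology graph to approval voting. They use it to detect spammers, to weight votes, and to direct data collection, and they study the last two uses experimentally. Their work leaves a basic question open: how much can an ontology save, if it is used in the best possible way?

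The closest theory concerns testing $d$ hypotheses from short messages, going back to [Tsi88]. [PJL23] prove tight bounds for two hypotheses. Building on [BGM+16], they also show that $\Omega(d)$ constant-length messages can be necessary. For hypotheses at total variation distance $\varepsilon$, [GKK+20] give a locally private one-round test with $\tilde O(d/\varepsilon^4)$ samples, while testing each pair separately takes $\tilde O(d^2/\varepsilon^2)$. [CK11] count the voters that plurality needs to find the truth. In all of these works the signal distributions are known to the designer, which leaves no role for an ontology. [MPSW19] optimize over all short ballots without a prior, but their objective is social welfare and there is no true answer.

In this work the designer knows only the ontology, and we optimize over all one-round ballots for honest, conditionally i.i.d. Bayesian workers. Theorem 3.1 shows that one linear program gives the number of workers for every ontology when the aggregator does not know the crowd. Theorem 4.1 treats group ontologies when it does.

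For an example, suppose the alternatives form groups of size $g\ge b$. A worker choosing between two alternatives is right with probability at least $(1+\varepsilon)/2$ within a group, and has a constant advantage across groups. Let $\varepsilon^2\le \min\{b/g,1/256\}$. Up to logarithmic factors, the number of workers needed is $\varepsilon^{-2}$ times the entry in Table 1.

| What is known besides the ontology | Groups of size $g$ | One group ($g=d$) |
|---|---|---|
| Nothing | $(d/b)(g/b)$ | $(d/b)^2$ |
| The crowd, once the ballots are fixed | $(d/b)(g/b)^{2/3}$ | $(d/b)^{5/3}$ |
| The same, and that advantages within groups are $O(\varepsilon)$ | $d/b$ | $d/b$ |

Table 1: Number of workers, in units of $\varepsilon^{-2}$.

Our lower bounds start from a standard inequality: an event of probability $e^{-t}$ biases independent bounded variables by $O(t)$ in total square [Cha02, HÖW18]. The principle that a short message is informative about few pairs of coordinates is familiar from the hidden matching problem [BJK04, GKK+07]. We also use a moment inequality of [GLZ00]. In the upper bounds, scoring alternatives one at a time by smoothed log-likelihood is the test of [GKK+20]. Splitting pairs by their distance in a ranking resembles an argument about acyclic flows in [KL98].

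## 2 Problem Formulation

### 2.1 Setting

Let $V$ be a set of $d\ge2$ alternatives. A *crowd* is a family $P=(P_u)_{u\in V}$ of distributions on a finite set of signals. When the true answer is $y$, each of $k$ workers receives an independent signal from $P_y$. A signal may include the worker's type, so the population may mix skills arbitrarily. A worker with signal $x$ holds the *belief*
$$p_u(x)=\frac{P_u(x)}{\sum_w P_w(x)},\qquad u\in V,$$
which is her posterior under the uniform prior.

A *$b$-bit ballot*, for an integer $b\ge1$, is any map from beliefs to at most $2^b$ responses. Yes/no questions, single choice, approval and partial rankings are examples. So is the best response, with fixed tie-breaking, to any payment that depends on the response and the true answer, such as the $\gamma$-score of [SS17].

A *survey* assigns a ballot to each worker. It may be randomized, but it is drawn before any response is seen. Workers answer honestly. An *aggregator* sees the ballots and responses and names an alternative.

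Fix $0<\delta\le1/10$ and a class $\mathcal C$ of crowds. We want a single survey that gives error probability at most $\delta$ for every $P\in\mathcal C$ and every $y$. The least number of workers is denoted by

- $k_{\rm blind}(\mathcal C)$, if one aggregator must serve all $P\in\mathcal C$;
- $k_{\rm inf}(\mathcal C)$, if the aggregator is *informed*, meaning that it may depend on $P$.

Clearly $k_{\rm inf}\le k_{\rm blind}$. The blind case applies when each object may confuse the crowd in its own way. The informed case idealizes fitting the aggregator afterwards on gold-standard questions.

An *ontology* is a symmetric array of numbers $\varepsilon_{uv}\in(0,1/16]$, $u\ne v$. A small value means that $u$ and $v$ may be hard to tell apart. We write
$$\varepsilon=\min_{u\ne v}\varepsilon_{uv},\qquad \Lambda=\ln(d/\varepsilon).$$
A *graph ontology* $G=(V,E)$ has $\varepsilon_{uv}=\varepsilon$ on edges and $\varepsilon_{uv}=1/16$ elsewhere. It is a *group ontology of size $g\ge2$* if $G$ is a disjoint union of cliques, each with between $g$ and $2g$ vertices. The language families of [SS17] are an example with $g=2$.

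There are two natural readings of an ontology. Put $H^2(Q,Q')=1-\sum\sqrt{QQ'}$ and $\mathrm{TV}(Q,Q')=\frac12\sum|Q-Q'|$, and define
$$\mathcal H=\{P: H(P_u,P_v)\ge\varepsilon_{uv}\text{ for all }u\ne v\},\qquad \mathcal T=\{P:\mathrm{TV}(P_u,P_v)\ge\varepsilon_{uv}\text{ for all }u\ne v\}.$$
In $\mathcal T$, a worker choosing between $u$ and $v$ has average accuracy at least $(1+\varepsilon_{uv})/2$. In $\mathcal H$, the full beliefs of $O(\varepsilon_{uv}^{-2})$ workers separate $u$ from $v$. This allows a crowd in which only a fraction of order $\varepsilon_{uv}^2$, the *hammers*, know anything about the pair.

Throughout, $c$ and $C$ are positive absolute constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\Lambda$.

### 2.2 Proposed Idea

Suppose we show each worker a shortlist and ask for her confidence in every alternative on it. We can then separate $u$ from $v$ in two ways.

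First, we can show $u$ and $v$ to the same workers. The noise common to the two confidences cancels, and about $\varepsilon_{uv}^{-2}$ workers suffice.

Second, we can compare confidences in $u$ and in $v$ given by different workers. This takes about $\varepsilon_{uv}^{-4}$ reports on each, but a report on $u$ can be reused against every rival.

Section 3 shows that the best mixture of these two methods is near-optimal among all ballots, for three of the four quantities defined above. The exception is $k_{\rm inf}(\mathcal T)$. There it pays to let the worker select alternatives that are close in her own ranking, as we show in Section 4.

## 3 Shortlists

A *shortlist* is a set $S\subseteq V$ with $|S|\le 2b$. For weights $z_S\ge0$, write $z(v)=\sum_{S\ni v}z_S$ and $z(u,v)=\sum_{S\ni u,v}z_S$. Define
$$W_b=\min\Big\{\sum_S z_S\ :\ \varepsilon_{uv}^2\,z(u,v)+\varepsilon_{uv}^4\,z(v)\ge1\ \text{ for all ordered pairs }u\ne v\Big\}.\tag{1}$$

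Put $\eta=\varepsilon^2/100$. A worker's *grade* for $u$, denoted by $\ell_u$, is $\ln(p_u+\eta/d)$ rounded down to a multiple of $\eta$. A grade takes $O(\Lambda)$ bits.

**SHORTLIST VOTING ALGORITHM**

- Take an optimal $z$ in (1). Independently for each worker, draw $S$ with probability $z_S/W_b$ and ask for her grades on $S$.
- If $\varepsilon_{uv}^2z(u,v)\ge1/2$, her vote for $u$ against $v$ is $\mathbb 1\{u,v\in S\}(\ell_u-\ell_v)$.
- Otherwise her vote is $\mathbb 1\{u\in S\}\,\ell_u/z(u)-\mathbb 1\{v\in S\}\,\ell_v/z(v)$.
- Output an alternative whose total vote against every rival is positive, if there is one.

The algorithm is blind and uses $O(b\Lambda)$ bits per worker. The proof shortens the ballots to $b$ bits.

**Theorem 3.1.** *For every ontology, every $b\ge1$ and every $\delta\le1/10$, each of $k_{\rm blind}(\mathcal H)$, $k_{\rm inf}(\mathcal H)$ and $k_{\rm blind}(\mathcal T)$ lies between*
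$$c\,W_b\ln(1/\delta)\qquad\text{and}\qquad C\Lambda^5\,W_b\ln(d/\delta).$$

The main step is Lemma A.3. On a family of hard crowds, it replaces an arbitrary $b$-bit ballot by shortlists of constant total weight that account for all its information about every pair.

The program can be solved up to constants in two cases of interest.

**Corollary 3.1.1.** *(i) For a group ontology of size $g$,*
$$W_b\asymp\frac1{\varepsilon^2}\Big(1+\frac db\min\Big\{1+\frac gb,\ \frac1{\varepsilon^2}\Big\}\Big).$$
*(ii) For any graph ontology and yes/no questions, with $E(A)$ the set of edges inside $A$,*
$$W_1\asymp d+\min_{A\subseteq V}\Big(\frac{|A|}{\varepsilon^4}+\frac{|E\setminus E(A)|}{\varepsilon^2}\Big).$$

Thus the alternatives in a dense part of the graph should be rated one at a time, and the remaining edges should be compared directly. For $b\ge d$ we have $W_b\asymp\varepsilon^{-2}$ for every ontology, so polynomial savings occur only with short ballots. Appendix A contains the proofs.

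## 4 Near Ties

We now consider accuracy guarantees with an informed aggregator. We also allow the ontology to bound accuracies from above. Fix a group ontology of size $g$ and a number $\kappa$ with $16\le\kappa\le1/\varepsilon$. Let
$$\mathcal T_\kappa=\{P\in\mathcal T:\ \mathrm{TV}(P_u,P_v)\le\kappa\varepsilon\text{ whenever }u,v\text{ are in the same group}\}.$$
The parameter $\kappa$ measures how imprecise the ontology is, and $\mathcal T_{1/\varepsilon}=\mathcal T$.

Let $r_u$ be the rank of $u$ within its group, in decreasing order of the worker's belief, with ties broken by a fixed order. The survey below has an integer parameter $s\ge1$. Put $n=\lceil(sg^2)^{1/3}\rceil$. In the first three ballots, the worker is shown a uniformly random set of $\min(s,d)$ alternatives.

**NEAR-TIE VOTING ALGORITHM**

Independently give each worker one of the following four ballots, chosen uniformly. Output the maximum likelihood alternative.

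1. Draw $\tau\in[-1,d]$ with density proportional to $1/(\varepsilon+|\tau|)$. The worker approves $u$ if $p_u$ exceeds $1+\tau$ times her average belief over $V$.
2. The same, with the average taken over the group of $u$.
3. Draw a uniform cutoff in $\{1,\dots,2g\}$. The worker approves $u$ if $r_u$ is at most the cutoff.
4. Ask for comparisons as follows.
   - If $s\ge g$, draw $\lfloor s/g\rfloor$ distinct groups, or all of them if there are fewer. The worker ranks each.
   - If $2\le s<g$, draw a group, a window $\{jn+1,\dots,jn+2n\}$ with $0\le j<\lceil2g/n\rceil$, and $s$ distinct ranks in the window, all uniformly. The worker names the alternative at each of these ranks, leaving nonexistent ranks blank.
   - If $s=1$, draw a group and independent fair signs $\xi_{uv}=-\xi_{vu}$. The worker reports the sign of $\sum\xi_{uv}$, summed over pairs in the group with $0<r_v-r_u\le n$. A public coin resolves a zero sum.

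**Theorem 4.1.** *For every group ontology of size $g$, every $b\ge1$, every $\kappa\in[16,1/\varepsilon]$ and every $\delta\le1/10$,*
$$c\,\Phi_b\ln(1/\delta)\le k_{\rm inf}(\mathcal T_\kappa)\le C\Lambda^4\,\Phi_b\ln(d/\delta),$$
*where*
$$\Phi_b=\frac1{\varepsilon^2}\Big(1+\frac db\min\Big\{\Big(1+\frac gb\Big)^{2/3},\ \kappa^2\Big\}\Big).$$
*Moreover, there is one crowd in $\mathcal T_{16}$ that needs $c\,\varepsilon^{-2}(1+d/b)\ln(1/\delta)$ workers even when the survey is designed for it.*

The exponent comes from a balance. Two similar alternatives more than $n$ ranks apart are separated by ballot 3, at rate $(s/d)(n/g)^2$. Two that are closer are separated by ballot 4, at rate $s^2/(dn)$. These rates agree when $n^3=sg^2$.

Together with Section 3, the theorem gives Table 1.

**Corollary 4.1.1.** *For a group ontology of size $g\ge b$, with $\varepsilon^2\le b/g$ and $\delta=1/10$,*
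$$k_{\rm blind}(\mathcal T)=\tilde\Theta\Big(\frac{dg}{b^2\varepsilon^2}\Big),\qquad k_{\rm inf}(\mathcal T)=\tilde\Theta\Big(\frac{d\,g^{2/3}}{b^{5/3}\varepsilon^2}\Big),\qquad k_{\rm inf}(\mathcal T_{16})=\tilde\Theta\Big(\frac{d}{b\varepsilon^2}\Big).$$

In particular, with an informed aggregator, a group ontology that is precise up to a constant factor gives the same worst-case rate as designing the survey with full knowledge of the crowd. These proofs are also in Appendix A.

## 5 Discussion

For one-round surveys of Bayesian workers, Theorem 3.1 reduces the design of ballots from an ontology to a covering problem. It also provides a near-optimal weighted vote that needs no gold-standard questions. Theorem 4.1 shows what more is gained, for group ontologies, by fitting the aggregator to the crowd and by making the ontology precise.

The model has limits. Uninformed workers are allowed, but the upper bounds assume that they answer honestly, unlike the randomly clicking spammers of [SS17]. Our weights attach to alternatives, and we prove nothing about weighting workers by unlabeled error. The lower bounds do not cover surveys that adapt to earlier responses.

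Two questions remain. One is to determine $k_{\rm inf}(\mathcal T)$ for an arbitrary graph. The other is computational: separating the dual of (1) contains a weighted densest-subgraph problem, and we do not claim that (1) can be solved efficiently for general graphs and large $b$.

## References

[BGM+16] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[BJK04] Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis. Exponential separation of quantum and classical one-way communication complexity. *STOC*, 2004.

[Cha02] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113(3), 2002.

[CK11] F. Chierichetti and J. Kleinberg. Voting with limited information and many alternatives. *arXiv:1110.1785*, 2011.

[GKK+07] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

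[GKK+20] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, and H. Zhang. Locally private hypothesis selection. *COLT*, 2020.

[GLZ00] E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 2000. arXiv:math/0003228.

[HÖW18] Y. Han, A. Özgür, and T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018.

[KL98] D. R. Karger and M. S. Levine. Finding maximum flows in undirected graphs seems easier than bipartite matching. *STOC*, 1998.

[KOS13] D. R. Karger, S. Oh, and D. Shah. Efficient crowdsourcing for multi-class labeling. *SIGMETRICS*, 2013.

[MPSW19] D. Mandal, A. D. Procaccia, N. Shah, and D. P. Woodruff. Efficient and thrifty voting by any means necessary. *NeurIPS*, 2019.

[PJL23] A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *arXiv:2206.02765*, 2023.

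[SS17] G. Strimel and I. Stelmakh. Exploiting ontological knowledge in crowdsourcing. Project report, course 10709, Carnegie Mellon University, 2017.

[SZP15] N. B. Shah, D. Zhou, and Y. Peres. Approval voting and incentives in crowdsourcing. *arXiv:1502.05696*, 2015.

[Tsi88] J. N. Tsitsiklis. Decentralized detection by a large number of sensors. *Mathematics of Control, Signals and Systems*, 1, 1988.

[VVV14] A. Vempaty, L. R. Varshney, and P. K. Varshney. Reliable crowdsourcing for multi-class labeling using coding theory. *IEEE Journal of Selected Topics in Signal Processing*, 8(4), 2014.

## A Proofs

We use the joint convexity of $H^2$, the data processing inequality, and two elementary bounds:
$$H^2(Q,Q')\le\frac12\sum\min\Big\{|Q-Q'|,\ \frac{(Q-Q')^2}{Q+Q'}\Big\},\tag{2}$$
$$H^2(Q,Q')\ge\frac{(\mathbf E_QT-\mathbf E_{Q'}T)^2}{4(\mathbf E_QT^2+\mathbf E_{Q'}T^2)}\quad\text{for every statistic }T.\tag{3}$$
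Both follow from $Q-Q'=(\sqrt Q-\sqrt{Q'})(\sqrt Q+\sqrt{Q'})$, the second by Cauchy–Schwarz. We take $0/0=0$.

We also use a *covering fact*. A set of size $N$ splits into $\lceil N/b\rceil$ blocks of size at most $b$. The unions of two blocks form at most $\lceil N/b\rceil^2$ shortlists, which cover all its elements and pairs. In particular,
$$W_{b'}\le\lceil2b/b'\rceil^2\,W_b.\tag{4}$$

**Lemma A.1.** *Suppose beliefs are i.i.d. from one of two laws at squared Hellinger distance at most $1/2$. Suppose a test based on the survey errs with probability at most $\delta\le1/10$ under each. Let $H_i$ be the Hellinger distance between the two laws of worker $i$'s response, given her ballot. Then $\mathbf E\sum_iH_i^2\gtrsim\ln(1/\delta)$.*

*Proof.* Since $H_i^2\le1/2$, the affinity $1-H^2$ between the two laws of all ballots and responses is
$$\mathbf E\prod_i(1-H_i^2)\ge\exp\Big(-2\,\mathbf E\sum_iH_i^2\Big).$$
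By data processing, this is at most the affinity between the two laws of the test's output, which is at most $2\sqrt\delta$. □

In the lower bounds, $X$ is uniform on a finite product set and $M=M(X)$ takes at most $2^b$ values. For each value $m$ taken by $M$, write
$$\mu_m=\Pr[M=m],\qquad \mathbf E_m=\mathbf E[\,\cdot\mid M=m],\qquad t_m=3+\ln(1/\mu_m).$$

**Lemma A.2.** *(a) $\mathbf E\,t_M\lesssim b$ and $\mathbf E\,t_M^2\lesssim b^2$.*

*(b) Let $Z_j$ be functions of $X$ with $|Z_j|\le1$ that are independent and centered, possibly conditionally on some coordinates of $X$. Then $\sum_j(\mathbf E_mZ_j)^2\le2t_m$.*

*(c) For every function $Y$ of $X$, we have $\mathbf E_m|Y|\le e\|Y\|_{t_m}$.*

*Proof.* (a) We have $\Pr[\ln(1/\mu_M)>b+a]\le2^be^{-b-a}\le e^{-a}$.

(b) Put $\beta_j=\mathbf E_mZ_j$ and $\sigma=\sum\beta_j^2$. Jensen's inequality and Hoeffding's lemma give $e^\sigma\le\mathbf E_m\exp(\sum\beta_jZ_j)\le e^{\sigma/2}/\mu_m$.

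(c) Hölder's inequality gives $\mathbf E_m|Y|\le\mu_m^{-1/t_m}\|Y\|_{t_m}$. □

**Lemma A.3.** *Let $M$ be a function on $\{1,2,3\}^V$ with at most $2^b$ values. There are weights $z$ on shortlists, of total at most $C$, with the following property. Let $u\ne v$ and $\lambda\ge0$. Let $\rho,\rho'$ be probability densities with respect to the uniform law such that*
$$\rho+\rho'\ge\mathbb 1\{X_u=X_v\},\qquad \rho-\rho'=\lambda\,\mathbb 1\{X_u=2\}(2-X_v).$$
*Then the laws $Q,Q'$ of $M$ under $\rho,\rho'$ satisfy*
$$H^2(Q,Q')\le\lambda\,z(u,v)+3\lambda^2z(v).$$

*Proof.* Say that $m$ *exposes* $\{u,v\}$ if $\mathbf E_m\mathbb 1\{X_u=X_v\}<1/6$. Let $S_m$ be the union of the exposed pairs, and take a spanning forest of the graph they form. Along its edges, the variables $\frac13-\mathbb 1\{X_u=X_v\}$ are independent and centered. Each has $\mathbf E_m$-mean greater than $1/6$. By Lemma A.2(b) the forest has at most $72t_m$ edges, so
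$$|S_m|\le144\,t_m.\tag{5}$$

Next put $\beta_{uv}(m)=\mathbf E_m[\mathbb 1\{X_u=2\}(2-X_v)]$ and $a_v(m)=\max_{u\ne v}\beta_{uv}(m)^2\le1$. Let $u(v)$ attain the maximum. In the graph with edges $\{v,u(v)\}$, every subgraph has at most as many edges as vertices, and hence a vertex of degree at most two. So the graph is 3-colorable.

For a color class $I$, the variables $\mathbb 1\{X_{u(v)}=2\}(2-X_v)$, $v\in I$, are independent and centered given the coordinates outside $I$. Applying Lemma A.2(b) to each class gives
$$\sum_va_v(m)\le6t_m.\tag{6}$$

We have $Q(m)-Q'(m)=\lambda\mu_m\beta_{uv}(m)$. If $m$ does not expose $\{u,v\}$, then $Q(m)+Q'(m)\ge\mu_m/6$. Use the first bound in (2) for responses that expose the pair and the second for the others. This gives
$$H^2(Q,Q')\le\lambda\Pr[u,v\in S_M]+3\lambda^2\,\mathbf E\,a_v(M).$$

It remains to construct $z$. Cover the pairs of each $S_m$ by the covering fact, and give each of these shortlists weight $\mu_m$. Then $z(u,v)\ge\Pr[u,v\in S_M]$. The total weight is $O(1)$ by (5) and Lemma A.2(a).

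By (6), the vector $(\mathbf E\,a_v(M))_v$, divided by a suitable constant, lies in $\{x\in[0,1]^V:\sum x_v\le b\}$. The vertices of this polytope are indicators of sets of size at most $b$. Adding $O(1)$ weight on these sets ensures $z(v)\ge\mathbf E\,a_v(M)$ for all $v$. □

***Proof of Theorem 3.1.***

**Lower bound for $k_{\rm inf}(\mathcal H)$.** Fix an ordered pair $u\ne v$, and put $\theta=30\varepsilon_{uv}^2<1/2$. Signals are points $X\in\{1,2,3\}^V$. Define the density
$$D=3(1-\theta)\,\mathbb 1\{X_u=X_v\}+\tfrac92\theta\,\mathbb 1\{X_u=2,\ X_v\ne2\}.$$
It mixes two laws with disjoint supports, with weights $1-\theta$ and $\theta$. Under each law, every coordinate has mean $2$. We may therefore let $P_w$ have density $DX_w/2$.

This crowd is in $\mathcal H$. For the pair $u,v$,
$$H^2(P_u,P_v)=\theta\Big(1-\frac{\sqrt{1/2}+\sqrt{3/2}}2\Big)\ge0.034\,\theta\ge\varepsilon_{uv}^2.$$
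For any other pair, the two coordinates are independent in each component, and at least one is uniform. The affinity is thus at most $(\sqrt{1/2}+1+\sqrt{3/2})/3<0.98$, so $H^2>1/256$.

The belief at signal $X$ is $X/\sum_wX_w$, which does not depend on the choice of $(u,v)$. Each ballot therefore defines a single function $M$ on $\{1,2,3\}^V$. Let $z^i$ be the weights from Lemma A.3 for worker $i$, and put $\bar z=\mathbf E\sum_iz^i$. Its total is at most $Ck$.

The densities of $P_u$ and $P_v$ satisfy the hypotheses of Lemma A.3 with $\lambda=9\theta/4$. By Lemma A.1, a successful survey has
$$\varepsilon_{uv}^2\,\bar z(u,v)+\varepsilon_{uv}^4\,\bar z(v)\gtrsim\ln(1/\delta)\qquad\text{for all }u\ne v.\tag{7}$$
A constant multiple of $\bar z/\ln(1/\delta)$ is then feasible in (1). Hence $k\gtrsim W_b\ln(1/\delta)$. This also bounds $k_{\rm blind}(\mathcal H)$.

**Lower bound for $k_{\rm blind}(\mathcal T)$.** Fix $u\ne v$, and now put $\theta=125\varepsilon_{uv}^2<1/2$. Define the densities
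$$\rho_u=3(1-\theta)\,\mathbb 1\{X_u=X_v\}+9\theta\,\mathbb 1\{X_u=2,X_v=1\},$$
$$\rho_v=3(1-\theta)\,\mathbb 1\{X_u=X_v\}+9\theta\,\mathbb 1\{X_u=2,X_v=3\}.$$
Put $r=1+3\varepsilon_{uv}$. Let $\nu_0$ be uniform on the two beliefs supported on $\{u,v\}$ with $p_u/p_v\in\{r,1/r\}$. For $y\in\{u,v\}$, define a law $\nu_y$ on beliefs as follows. With probability $0.9$, draw from $\nu_0$. With probability $0.1$, draw $X$ from $\rho_y$ and normalize it.

Let $y'$ be the other element of $\{u,v\}$. Then
$$\mathbf E_{\nu_y}\frac{p_{y'}}{p_y}\le0.9\Big(1+\frac{(r-1)^2}{2r}\Big)+0.1\Big(1-\frac\theta3\Big)\le1,\qquad \mathbf E_{\nu_y}\frac{p_w}{p_y}\le0.3\quad(w\ne u,v).$$
We can therefore define a crowd $P^y$ whose signals are the beliefs in the support of $\nu_y$ and one extra symbol $*_w$ for each $w$. Set $P^y_w(p)=\nu_y(p)\,p_w/p_y$, and put the remaining mass of $P^y_w$ on $*_w$. The signal $p$ induces the belief $p$, and $P^y_y=\nu_y$.

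This crowd is in $\mathcal T$. A pair containing some $w\ne u,v$ has total variation at least $0.7$, because of $*_w$. For the pair $u,v$, the atom of $\nu_0$ with $p_{y'}/p_y=r$ gives total variation at least $0.45(r-1)\ge\varepsilon_{uv}$.

A blind aggregator must output $u$ when beliefs follow $\nu_u$, and $v$ when they follow $\nu_v$, each with probability at least $1-\delta$. These laws share the component $\nu_0$. By convexity, the squared Hellinger distance between the responses is at most that between the laws of $M$ under $\rho_u$ and $\rho_v$. Lemma A.3 applies with $\lambda=9\theta$. We obtain (7) again, and the same bound on $k$.

**Upper bound.** Since $\mathrm{TV}^2\le2H^2$, every crowd in $\mathcal H\cup\mathcal T$ has $\|\sqrt{P_u}-\sqrt{P_v}\|_2\ge\varepsilon_{uv}$. Let $y$ be the true answer, and fix $v\ne y$. Put
$$R_u=P_u+\frac\eta d\sum_wP_w,\qquad N=\big\|\sqrt{R_y}-\sqrt{R_v}\big\|_2^2,\qquad L=\ln\frac{R_y}{R_v}.$$
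Each $R_u$ has mass $1+\eta$, and $\|\sqrt{R_u}-\sqrt{P_u}\|_2\le\sqrt\eta$. Thus $N\ge0.64\,\varepsilon_{yv}^2$. Also $|L|\lesssim\Lambda$ and $|\ell_y-\ell_v-L|\le\eta$.

From $\ln a\ge2(1-a^{-1/2})$ and $P_y\le R_y$,
$$\mathbf E_{P_y}L\ge2-2\sum\sqrt{R_yR_v}=N-2\eta.$$
From $|L|\le(2+|L|)\,|1-e^{-L/2}|$,
$$\mathbf E_{P_y}L^2\lesssim\Lambda^2\sum R_y\big(1-\sqrt{R_v/R_y}\big)^2=\Lambda^2N.$$
So $\ell_y-\ell_v$ has mean at least $N/2$ and second moment $O(\Lambda^2N)$.

Consider one worker's vote for $y$ against $v$ in the Shortlist Voting Algorithm.

- If $\varepsilon_{yv}^2z(y,v)\ge1/2$, put $\omega=z(y,v)/W_b$, so that $\omega N\gtrsim1/W_b$. The vote has mean at least $\omega N/2$, second moment $O(\Lambda^2\omega N)$, and absolute value $O(\Lambda)$.
- Otherwise (1) gives $z(y),z(v)\ge1/(2\varepsilon_{yv}^4)$. The vote has mean $\gtrsim\varepsilon_{yv}^2/W_b$, second moment $O(\Lambda^2\varepsilon_{yv}^4/W_b)$, and absolute value $O(\Lambda\varepsilon_{yv}^4)$.

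In both cases, Bernstein's inequality bounds the probability of a nonpositive total by $\exp(-ck/(\Lambda^2W_b))$. Votes are antisymmetric, so $y$ is the only possible output if it beats every rival. A union bound shows that $C\Lambda^2W_b\ln(d/\delta)$ workers suffice.

It remains to use only $b$ bits. Choose $C_1$ so that two grades fit in $C_1\Lambda$ bits. If $b\ge C_1\Lambda$, run the algorithm with parameter $b'=\lfloor b/(C_1\Lambda)\rfloor$. By (4), this costs a factor $O(\Lambda^2)$.

If $b<C_1\Lambda$, take $b'=1$, again at a cost of $O(\Lambda^2)$, and compress the answer to one bit as follows. Pad the shortlist to a pair $\{u,v\}$. The three numbers $\ell_u$, $\ell_v$, $\ell_u-\ell_v$ are multiples of $\eta$, bounded in absolute value by some fixed $B\asymp\Lambda$. Choose one of the three uniformly, and call its value $a$. Draw $\tau\in[-B,B]$ with density $1/(Z(\eta+|\tau|))$, where the normalizer satisfies $Z\lesssim\Lambda$. Ask whether $a>\tau$. Estimate the chosen number by
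$$3Z(\eta+|\tau|)\big(\mathbb 1\{a>\tau\}-\mathbb 1\{0>\tau\}\big),$$
and estimate the other two by $0$.

Given the signal, each estimate is unbiased and is bounded by $O(\Lambda^2)$. The estimate of a number $a$ has second moment
$$3Z\int_0^{|a|}(\eta+\tau)\,d\tau\lesssim\Lambda a^2,$$
because either $a=0$ or $|a|\ge\eta$. Substituting these estimates in the votes preserves the means, and multiplies the other two bounds by $O(\Lambda)$. So $C\Lambda^5W_b\ln(d/\delta)$ workers suffice. □

***Proof of Corollary 3.1.1.*** (i) Partition $V$ into $\lceil d/b\rceil$ shortlists. Weight $16^4$ on each satisfies the constraints between groups. Weight $\varepsilon^{-4}$ on each satisfies all constraints. We use the latter when $\varepsilon^{-2}<1+g/b$, in which case $d>b$.

Otherwise, cover all pairs within groups by shortlists of weight $\varepsilon^{-2}$. If $g\le b$, packing $\lfloor b/g\rfloor$ groups into each shortlist takes $O(1+d/b)$ of them. If $g>b$, the covering fact takes $O(dg/b^2)$. This proves the upper bound.

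A single constraint gives $W_b\gtrsim\varepsilon^{-2}$. There are at least $dg/2$ ordered pairs within groups, and summing their constraints gives
$$dg/2\le4b\,W_b\big(\varepsilon^2\min(b,g)+\varepsilon^4g\big).$$
These two inequalities prove the lower bound.

(ii) Put weight $16^4$ on each singleton, a further $\varepsilon^{-4}$ on each singleton in $A$, and $\varepsilon^{-2}$ on each edge outside $E(A)$. This is feasible.

Conversely, take an optimal $z$. Then $\sum_vz(v)\le2W_1$, and every $z(v)\ge1$, so $W_1\ge d/2$. The set $A=\{v:z(v)\ge1/(2\varepsilon^4)\}$ has $|A|\le4\varepsilon^4W_1$. Each edge outside $E(A)$ has $z(u,v)\ge1/(2\varepsilon^2)$, so there are at most $2\varepsilon^2W_1$ such edges. □

For Theorem 4.1 we need two moment inequalities from [GLZ00, (3.1) and Proposition 2.4], valid for $t>2$. For independent centered $Y_j$ with $|Y_j|\le a$,
$$\Big\|\sum Y_j\Big\|_t\lesssim\Big(t\sum\mathbf EY_j^2\Big)^{1/2}+ta.\tag{8}$$
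Next let all $X_i,X'_j$ be independent. Let $h_{ij}(X_i,X'_j)$ be bounded by $a$ in absolute value, and centered in each argument when the other is fixed. Suppose that $\sum_j\mathbf E\,h_{ij}(x,X_j')^2\le\sigma^2$ for all $i,x$, and that $\sum_i\mathbf E\,h_{ij}(X_i,x)^2\le\sigma^2$ for all $j,x$. Then
$$\Big\|\sum h_{ij}\Big\|_t\lesssim t\Big(\sum\mathbf E\,h_{ij}^2\Big)^{1/2}+t^{3/2}\sigma+t^2a.\tag{9}$$

Write $\varphi(a)=\min(a^2,|a|)$. It satisfies $\varphi(a+a')\le4\varphi(a)+4\varphi(a')$.

**Lemma A.4.** *Let $X$ be uniform on $\mathbb Z_J^V$, and let $U,U'\subseteq V$ be disjoint. Let $F:\mathbb Z_J^2\to[-J,J]$ have mean zero and second moment at most $2J$ in each argument, whenever the other is fixed. Then, for every $m$,*
$$\sum_{u\in U,\,v\in U'}\varphi\big(\mathbf E_mF(X_u,X_v)\big)\lesssim Jt_m^2.$$

*Proof.* Put $t=t_m$ and $a_{uv}=\mathbf E_mF(X_u,X_v)$. Let $c_{uv}$ be $a_{uv}$ clipped to $[-1,1]$. Then $c_{uv}a_{uv}=\varphi(a_{uv})\ge c_{uv}^2$.

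Consider a row sum $Z_u=\sum_v\varphi(a_{uv})=\mathbf E_m\sum_vc_{uv}F(X_u,X_v)$. Lemma A.2(c), followed by (8) conditionally on $X_u$, gives $Z_u\lesssim\sqrt{tJZ_u}+tJ$. Hence $Z_u\lesssim tJ$. The same holds for column sums.

Let $Z$ be the full sum. Apply Lemma A.2(c) and (9) to $\sum_{u,v}c_{uv}F(X_u,X_v)$. The row and column bounds allow $\sigma^2\lesssim tJ^2$, so $Z\lesssim t\sqrt{JZ}+t^2J$. Therefore $Z\lesssim Jt^2$. □

***Proof of Theorem 4.1.***

**Lower bound.** In each crowd below, with probability $1/2$ the signal is the name of the true answer's group. This gives total variation at least $1/2$ between groups, and carries no information within a group. We describe the other half of the signal law.

*A single crowd.* Let the signal be $X\in\{-1,1\}^V$, with density $1+4\varepsilon X_y$ when the truth is $y$. Every pair within a group has total variation exactly $\varepsilon$, so the crowd is in $\mathcal T_{16}$. By (2), the responses to any ballot under such a pair $u,v$ satisfy
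$$H^2\lesssim\varepsilon^2\sum_m\mu_m\big((\mathbf E_mX_u)^2+(\mathbf E_mX_v)^2\big).$$
This is always $O(\varepsilon^2)$. The groups contain a matching of at least $d/3$ pairs. By Lemma A.2, the average over the matching is also $O(\varepsilon^2b/d)$. Lemma A.1 now gives
$$k\gtrsim\varepsilon^{-2}(1+d/b)\ln(1/\delta).$$
This proves the last sentence of the theorem, and the lower bound when $g<b$.

*A hidden near tie.* Suppose $g\ge b$. Let $J$ be the largest even integer not exceeding $\min\{8(g/b)^{1/3},\kappa/2\}$. Then $J\ge8$ and $J\varepsilon\le1/2$. On $\mathbb Z_J$ define
$$f(x)=1+J\varepsilon\cos(2\pi x/J),\qquad K(x,x')=\tfrac J2\,\mathbb 1\{x-x'=\pm1\}.$$
For each pair $u,v$ within a group, define a crowd whose signal $X\in\mathbb Z_J^V$ has density $K(X_u,X_v)f(X_y)$ when the truth is $y$. This is a probability density, because every coordinate is uniform under $K(X_u,X_v)$.

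We check that the crowd is in $\mathcal T_\kappa$. The absolute increments of the cosine around the cycle sum to $4$, so
$$\mathrm{TV}(P_u,P_v)=\tfrac14\cdot J\varepsilon\cdot\tfrac4J=\varepsilon.$$
For any other pair within a group, the two coordinates are independent and uniform. The difference of their cosines has second moment $1$ and absolute value at most $2$. Its mean absolute value therefore lies in $[1/2,2]$, and the total variation lies in $[J\varepsilon/8,J\varepsilon/2]\subseteq[\varepsilon,\kappa\varepsilon]$.

The belief at $X$ is proportional to $(f(X_w))_w$, whatever the pair $u,v$. So a ballot defines one function $M$ on $\mathbb Z_J^V$ for all these crowds. From here on, expectations refer to uniform $X$. Put
$$L(x,x')=K(x,x')\,\frac{f(x)-f(x')}{2\pi\varepsilon},\qquad A_{uv}=\mathbf E_mL(X_u,X_v),\qquad B_{uv}=\mathbf E_mK(X_u,X_v).$$
We have $|L|\le K$, and so $|A_{uv}|\le B_{uv}$. Let $H_{uv}$ be the distance between the responses under truths $u$ and $v$ in the crowd built for $u,v$. Since $f\ge1/2$, (2) gives
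$$H_{uv}^2\lesssim\varepsilon^2\sum_m\mu_m\frac{A_{uv}^2}{B_{uv}}.\tag{10}$$

Whenever $|A|\le B$,
$$A^2/B\le2\varphi(A)+2\varphi(B-1).\tag{11}$$
Indeed, if $B\ge1/2$, the left side is at most $\min(2A^2,|A|)$. If $B<1/2$, it is at most $1/2$, while $\varphi(B-1)\ge1/4$.

We next remove the part of $L$ that depends on one coordinate only. For uniform $X'$, let
$$h(x)=\mathbf E\,L(x,X')=\frac J{2\pi}\big(1-\cos(2\pi/J)\big)\cos(2\pi x/J).$$
This function is centered, and $|h|\le\pi/J$. Since $L$ is antisymmetric,
$$F(x,x')=L(x,x')-h(x)+h(x')$$
is centered in each argument. Moreover $|F|\le K+1$, $K\le J/2$ and $\mathbf E\,K(x,X')^2=J/2$. Hence both $F$ and $K-1$ satisfy the hypotheses of Lemma A.4. Lemma A.2(b) gives $\sum_w(\mathbf E_mh(X_w))^2\lesssim t_m/J^2$.

Split each group as evenly as possible between two sets $U$ and $U'$. Let $E_0$ consist of the pairs in $U\times U'$ that lie within a group. Then $|E_0|\ge dg/5$, and each alternative is in at most $g$ of these pairs. We have
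$$A_{uv}=\mathbf E_mF(X_u,X_v)+\mathbf E_mh(X_u)-\mathbf E_mh(X_v).$$
So (11) and Lemma A.4 give
$$\sum_{(u,v)\in E_0}\frac{A_{uv}^2}{B_{uv}}\lesssim Jt_m^2+\frac{g\,t_m}{J^2}.$$
By (10), Lemma A.2(a) and $J^3\lesssim g/b$, every ballot satisfies
$$\frac1{|E_0|}\sum_{(u,v)\in E_0}H_{uv}^2\lesssim\frac{\varepsilon^2}{dg}\Big(Jb^2+\frac{gb}{J^2}\Big)\lesssim\frac{\varepsilon^2b}{dJ^2}.$$
Apply Lemma A.1 to each of these crowds and average over $E_0$. This gives
$$k\gtrsim\frac{dJ^2}{b\varepsilon^2}\ln(1/\delta).$$
Since $J\asymp\min\{(g/b)^{1/3},\kappa\}$ and $d\ge g\ge b$, this is the claimed bound.

**Upper bound.** Run the Near-Tie Voting Algorithm with
$$s=\max\Big\{1,\ \Big\lfloor\frac b{2\lceil\log_2(d+1)\rceil}\Big\rfloor\Big\}.$$
Each ballot asks for at most $s$ approvals, or one bit, or (when $s\ge2$) at most $2s$ names. So it fits in $b$ bits. Also $s\gtrsim b/\Lambda$. Put $\omega=\min(1,s/d)$.

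Fix $u\ne v$. We bound from below the squared Hellinger distance between the laws of one worker's ballot and response under $u$ and under $v$. It is at least a quarter of the corresponding quantity for any one of the four types. For the first three types, apply (3) with
$$T=\mathbb 1\{u\text{ is shown and approved}\}-\mathbb 1\{v\text{ is shown and approved}\}.$$
Its second moment is at most $2\omega$. By the *gap* of a statistic we mean its expectation under $u$ minus its expectation under $v$.

*Ballots 1 and 2.* Suppose $u$ and $v$ are compared with the average over the same set $S$. Let $\sigma\ge\varepsilon$ bound all total variation distances within $S$. Let $\bar P$ be the average of $P_w$ over $S$, and put $a_w=P_w/\bar P-1\in[-1,d]$. Then
$$\mathbf E_{\bar P}|a_u|,\ \mathbf E_{\bar P}|a_v|\le2\sigma,\qquad \mathbf E_{\bar P}|a_u-a_v|=2\,\mathrm{TV}(P_u,P_v).$$
Let $\Gamma$ be the distribution function of $\tau$. Its derivative is $\gtrsim1/(\Lambda(\varepsilon+|\tau|))$ on $[-1,d]$. By Cauchy–Schwarz, the gap is
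$$\omega\,\mathbf E_{\bar P}(a_u-a_v)\big(\Gamma(a_u)-\Gamma(a_v)\big)\gtrsim\frac\omega\Lambda\,\mathbf E_{\bar P}\frac{(a_u-a_v)^2}{\varepsilon+|a_u|+|a_v|}\gtrsim\frac{\omega\,\mathrm{TV}(P_u,P_v)^2}{\Lambda\sigma}.$$
For a pair in different groups, ballot 1 with $\sigma=1$ thus gives $H^2\gtrsim\omega/\Lambda^2$. For a pair within a group, ballot 2 with $\sigma=\kappa\varepsilon$ gives
$$H^2\gtrsim\frac{\omega\varepsilon^2}{\Lambda^2\kappa^2}.\tag{12}$$

*Ballots 3 and 4.* Let $u,v$ be in the same group. We show that
$$H^2\gtrsim\omega\varepsilon^2(1+g/s)^{-2/3}.\tag{13}$$
At every signal, $(P_u-P_v)\operatorname{sign}(r_v-r_u)=|P_u-P_v|$. These terms sum to at least $2\varepsilon$.

If $s\ge g$, ballot 4 selects their group with some probability $\omega'\ge\omega/2$. Let $T=\operatorname{sign}(r_v-r_u)$ in that event, and $T=0$ otherwise. The gap is at least $2\omega'\varepsilon$ and the second moment is $\omega'$, which gives (13).

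Now let $s<g$, so that $s\le n\le g$ and $\omega=s/d$. Call a signal *near* if $|r_u-r_v|\le n$, and *far* otherwise. One of the two kinds contributes at least $\varepsilon$ to $\sum|P_u-P_v|$.

Suppose the far signals do. The gap for ballot 3 is
$$\omega\sum|P_u-P_v|\,\frac{|r_u-r_v|}{2g}\ge\frac{\omega\varepsilon n}{2g}.$$
Hence $H^2\gtrsim\omega\varepsilon^2n^2/g^2\ge\omega\varepsilon^2(s/g)^{2/3}$.

Suppose the near signals do, and $s\ge2$. For ballot 4, let $T=\operatorname{sign}(r_v-r_u)$ if both alternatives are named, and $T=0$ otherwise. The probability of selecting their group, a given window, and two given ranks in it is
$$\omega'\gtrsim\frac gd\cdot\frac ng\cdot\frac{s^2}{n^2}=\frac{s^2}{dn}.$$
Two ranks at distance at most $n$ share a window, and no two ranks share more than two windows. Every signal contributes nonnegatively to the gap. So the gap is at least $\omega'\varepsilon$, and the second moment is at most $2\omega'$. Hence
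$$H^2\gtrsim\frac{\varepsilon^2s^2}{dn}\asymp\omega\varepsilon^2(s/g)^{2/3}.$$

Finally, suppose the near signals do, and $s=1$. Their group is selected with probability $\omega'\ge g/d$. In that event let $T$ be $\xi_{uv}$ times the response, and otherwise let $T=0$. Condition on the signal and on this event. The response is the sign of a sum $\Sigma$ of $N\le2gn$ independent fair signs. On a far signal $T$ has mean zero. On a near signal, by symmetry, it has mean $\operatorname{sign}(r_v-r_u)\,\mathbf E|\Sigma|/N$. Khintchine's inequality gives $\mathbf E|\Sigma|\gtrsim\sqrt N$. So the gap is $\gtrsim\omega'\varepsilon/\sqrt{gn}$, the second moment is $\omega'$, and $H^2\gtrsim\varepsilon^2/(dn)$. This completes the proof of (13).

Combining (12), (13) and the bound between groups, every pair has $H^2\gtrsim1/(\Lambda^2\Phi_s)$. Since $s\gtrsim b/\Lambda$, we have $\Phi_s\lesssim\Lambda^{5/3}\Phi_b$. Under the true answer, a given rival has at least as large a likelihood with probability at most $(1-H^2)^k$. A union bound shows that $C\Lambda^4\Phi_b\ln(d/\delta)$ workers suffice. □

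***Proof of Corollary 4.1.1.*** The assumptions give $1\le g/b\le\varepsilon^{-2}$ and $d\ge b$. The first formula follows from Theorem 3.1 and Corollary 3.1.1(i). The other two are Theorem 4.1 with $\kappa=1/\varepsilon$ and $\kappa=16$. □
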